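# Best-First Part Evaluation for Visual Grammars: A Quadratic Guarantee and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many part filters must be evaluated to detect objects described by visual grammars. We assume that filter responses on background are independent, and that a stronger response never counts against an object. Suppose that some adaptive detector has average miss rate $\epsilon$ and average false alarm rate $\alpha$, does expected work $D$ on background, and evaluates at most $\kappa$ responses in any detection window. We show that a best-first search with a single threshold achieves rates $3\epsilon$ and $3\alpha$ with expected work $O(\kappa D\log^2(1/\min(\epsilon,\alpha)))$. There is no further dependence on the number of parts, derivations, classes or image locations. Work counts filter evaluations only. Choosing them takes polynomial time for probabilistic AND/OR grammars in which no derivation uses a response twice.

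For one window and fixed error rates, the search needs $O(T^2)$ evaluations whenever some detector needs at most $T$. We prove that no polynomial-time method lowers this exponent, even for mixtures of rigid templates, unless 3SAT with $m$ clauses can be solved in randomized time $2^{O(m^{1-\gamma})}$ for some $\gamma>0$.

# Chapter 1. Introduction

A detector for vehicles might know thousands of kinds of wheels, windows and lamps, and a vast number of ways to assemble them. On a picture of a forest it should look for very few of these parts. The difficulty is to decide which ones. A wheel filter provides evidence about many classes at many locations, and its value depends on everything seen so far.

Girshick [11] approached this problem for mixtures of star models by combining best-first search with a cascade of *probably approximately admissible* thresholds, which may lose a small fraction of the objects. His theorems on these thresholds bound that fraction. They do not bound the work, and the part order is chosen heuristically. His larger goal was efficient matching for rich grammars with shared parts, and he suggested that pruning could make its cost largely independent of the number of parts.

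This cannot hold for every grammar. If an object consists of one of a million unrelated templates, then any accurate detector must try most of them. The useful question is a relative one: whenever a grammar *can* be searched cheaply, is there a simple rule that searches it cheaply? We answer this question for independent background responses, counting filter evaluations. We proceed in three steps.

1. We give a best-first rule for any collection of grammars with shared parts. One priority and one threshold take the place of a part order and a sequence of thresholds (Section 2.1).
2. We compare the rule with every adaptive detector. It comes within a factor $(1+\eta)^2$ of that detector's risk. For fixed $\eta$, its work is larger by a factor proportional to the number of evaluations the detector makes in one window, times a squared logarithm of the inverse relative risk (Theorem 4).
3. We show that the resulting quadratic loss is necessary for polynomial-time methods, up to an arbitrarily small change in the exponent, assuming the randomized Almost-Exponential Time Hypothesis (Theorem 9).

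## 1.1 The Model

A *site* $i\in[N]$ is a part together with a location. Evaluating it costs $c_i>0$ and reveals a response $x_i\in\mathbb R$. On background, $x$ has a product distribution $Q=Q_1\times\dots\times Q_N$. Expectations are taken under $Q$ unless stated otherwise.

There is a finite set $R$ of *hypotheses*, such as pairs of a class and a root location. Hypothesis $r$ has a *window* $S_r\subseteq[N]$. Windows may overlap arbitrarily, and every site lies in at least one. Failing to report $r$ incurs a loss $u_r(x)$, and reporting it incurs a loss $v_r(x)$. We assume that:

- $u_r$ and $v_r$ are nonnegative, integrable, and depend only on the responses in $S_r$;
- $u_r$ is nondecreasing and $v_r$ is nonincreasing in each response.

We write $Z=\sum_r\mathbb E[u_r+v_r]$.

## 1.2 Grammar Models

Both standard readings of a grammar give losses of this form.

**Probabilistic grammars.** Hypothesis $r$ generates a random derivation, which places parts at a set of sites $X\subseteq S_r$. The distribution of $X$ is arbitrary. Given $X$, the responses are independent. Response $x_i$ has a nondecreasing density $\rho_i$ with respect to $Q_i$ if $i\in X$, and has law $Q_i$ otherwise. This is the type of image model used for pictorial structures in [7]. The resulting law $P_r$ has density

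$$f_r(x)=\mathbb E_X\prod_{i\in X}\rho_i(x_i)\tag{1.1}$$

with respect to $Q$, and $f_r$ is nondecreasing. Take $u_r=\mu_rf_r$ and $v_r=\nu_r$ for positive constants $\mu_r,\nu_r$. The expected loss on $r$ is then

$$\mu_r\,P_r(r\text{ is not reported})+\nu_r\,Q(r\text{ is reported}).\tag{1.2}$$

These two probabilities are the *miss rate* and the *false alarm rate* of $r$.

**Thresholded matching.** Let the score of $r$ be the maximum, over derivations, of the sum of the responses minus a deformation cost. Let $u_r$ be $\mu_r$ times the indicator that this score reaches a threshold, and let $v_r$ be $\nu_r$ times the indicator that it does not. The loss now counts disagreements with exhaustive dynamic programming.

## 1.3 Measuring a Detector

A *detector* evaluates sites one at a time and then reports a set of hypotheses. It may be adaptive, randomized and computationally unbounded. Let $J$ be the set of sites it evaluates. Its *risk* is its expected total loss, and its *work* is $\mathbb E\sum_{i\in J}c_i$. As in a cascade, we measure the work spent on background. Reported hypotheses can be passed to dynamic programming to recover their configurations, and that step is not counted.

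We also need to measure how closely the evaluations are packed. Define the *load* of the detector to be

$$\mathbb E\sum_{i\in J}c_i\,\kappa(i),\qquad\text{where }\ \kappa(i)=\max_{r:\,i\in S_r}|J\cap S_r|.\tag{1.3}$$

A detector with work $D$ and at most $\kappa$ evaluations per window has load at most $\kappa D$. For one hypothesis and unit costs, the load is $\mathbb E|J|^2$.

# Chapter 2. Best-First Part Evaluation

In this chapter we describe the search and compare it with an arbitrary detector. The analysis has two halves. If every remaining site has low priority, then no detector of small load can do much better than stopping. If some site has high priority, then evaluating it consumes a potential that is in limited supply.

## 2.1 The Algorithm

A *state* $\omega$ records the sites evaluated so far and their responses. In a state reached by a detector, the remaining responses are still independent with laws $Q_i$. Put

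$$U_r=\mathbb E[u_r\mid\omega],\qquad V_r=\mathbb E[v_r\mid\omega],\qquad w_r=\min(U_r,V_r).$$

Thus $w_r$ is the expected loss of the best immediate decision about $r$. If $w_r>0$ and site $i$ is unevaluated, define

$$s_{r,i}=\frac12\,\mathbb E_{x_i\sim Q_i}\left|\frac{\mathbb E[u_r\mid\omega,x_i]}{U_r}-\frac{\mathbb E[v_r\mid\omega,x_i]}{V_r}\right|.\tag{2.1}$$

Otherwise put $s_{r,i}=0$. Note that $s_{r,i}=0$ when $i\notin S_r$. The *priority* of site $i$ is

$$h_i=\frac1{c_i}\sum_{r\in R}w_r\,s_{r,i}^2.\tag{2.2}$$

For a probabilistic grammar, $s_{r,i}$ is the posterior probability that the derivation of $r$ uses site $i$, multiplied by a fixed measure of the filter's quality (Section 2.5).

**Algorithm 1** Best-First Part Evaluation

```
1: procedure BestFirst(θ)
2:    ω ← the empty state
3:    while some unevaluated site has priority above θ do
4:       i ← a site of highest priority (lowest index on ties)
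5:       evaluate x_i and add it to ω
6:    end while
7:    return { r : U_r > V_r }
8: end procedure
```

Let $\tau(\theta)$ be the step at which the algorithm stops. Its risk is $B(\theta)=\mathbb E\sum_rw_r$, evaluated at that step. The order of evaluation does not depend on $\theta$, so lowering the threshold only continues the same search.

## 2.2 The Risk at Termination

We begin with a form of the inequality of O'Donnell, Saks, Schramm and Servedio [14]. We include their argument because we need it for unbounded functions of real responses.

**Lemma 1** (OSSS inequality). *Let $F$ be nondecreasing and integrable under a product distribution, with $\mathbb EF=0$, and let $F_i(x_i)=\mathbb E[F\mid x_i]$. Suppose an adaptive algorithm outputs $g\in\{0,1\}$ and evaluates coordinate $i$ with probability $\delta_i$. Then*

$$\mathbb E[gF]\le\sum_i\delta_i\,\mathbb E|F_i|.$$

*Proof.* By averaging, we may fix the algorithm's coins. Let $i_1,\dots,i_k$ be the coordinates it evaluates on $x$, where $k$ is random. Let $y$ be an independent copy of $x$. Form $z^j$ from $x$ by replacing coordinates $i_1,\dots,i_j$ with those of $y$.

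Given the algorithm's complete transcript, $z^k$ has the original product distribution. Hence $\mathbb E[(g-\frac12)F(z^k)]=0$, and

$$\mathbb E[gF(x)]=\mathbb E\big[(g-\tfrac12)(F(z^0)-F(z^k))\big]\le\tfrac12\,\mathbb E\sum_{j\le k}|F(z^{j-1})-F(z^j)|.$$

The first $j-1$ answers determine whether $j\le k$ and, if so, the coordinate $i=i_j$. Given these answers, $z^{j-1}$ has the product distribution, and $z^j$ is obtained from it by resampling coordinate $i$. By monotonicity, $F(z^{j-1})-F(z^j)$ has a constant sign once $x_i$ and $y_i$ are fixed. Its conditional mean absolute value is therefore

$$\mathbb E|F_i(x_i)-F_i(y_i)|\le2\,\mathbb E|F_i|.$$

Summing over $j$ proves the lemma. ∎

The next lemma treats all hypotheses together. It charges a competing detector once for each site, however many hypotheses share that site.

**Lemma 2** (Risk at termination). *If some detector has risk at most $\beta$ and load at most $\Gamma$, then for every $\theta>0$,*

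$$\sqrt{B(\theta)}\le\sqrt\beta+2\sqrt{\theta\Gamma}.$$

*Proof.* Run both procedures on the same $x$, and condition on the final state $\omega$ of BestFirst. The competitor is then an adaptive algorithm on the remaining independent responses. Let $J$ be the set it evaluates, let $\delta_i=\Pr(i\in J\mid\omega)$, and let $g_r$ indicate that it reports $r$.

If $w_r>0$, the function $F=u_r/U_r-v_r/V_r$ is nondecreasing and has conditional mean zero. Since $U_r,V_r\ge w_r$, Lemma 1 gives

$$\begin{aligned}\mathbb E[(1-g_r)u_r+g_rv_r\mid\omega]&\ge w_r\,\mathbb E\Big[(1-g_r)\frac{u_r}{U_r}+g_r\frac{v_r}{V_r}\,\Big|\,\omega\Big]\\&=w_r\big(1-\mathbb E[g_rF\mid\omega]\big)\\&\ge w_r\Big(1-2\sum_i\delta_is_{r,i}\Big).\end{aligned}$$

The resulting bound is trivial if $w_r=0$. Summing over $r$ and averaging over $\omega$, we get

$$B(\theta)-\beta\le2\,\mathbb E\sum_{i\in J}\sum_rw_rs_{r,i}.\tag{2.3}$$

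Put $W_i=\sum_{r:\,i\in S_r}w_r$. Every priority in the final state is at most $\theta$, so Cauchy–Schwarz gives $\sum_rw_rs_{r,i}\le\sqrt{\theta c_iW_i}$. Moreover, $\kappa(i)\ge|J\cap S_r|$ whenever $i\in S_r$, and so

$$\sum_{i\in J}\frac{W_i}{\kappa(i)}=\sum_rw_r\sum_{i\in J\cap S_r}\frac1{\kappa(i)}\le\sum_rw_r.$$

A second application of Cauchy–Schwarz yields

$$\mathbb E\sum_{i\in J}\sqrt{c_iW_i}\le\Big(\mathbb E\sum_{i\in J}c_i\kappa(i)\Big)^{1/2}\Big(\mathbb E\sum_{i\in J}\frac{W_i}{\kappa(i)}\Big)^{1/2}\le\sqrt{\Gamma B(\theta)}.$$

Thus $B(\theta)-\beta\le2\sqrt{\theta\Gamma B(\theta)}$. If $B(\theta)>\beta$, divide by $\sqrt{B(\theta)}+\sqrt\beta$. Otherwise there is nothing to prove. ∎

## 2.3 A Potential for the Search

For $a,b>0$ let

$$\varphi(a,b)=a\ln\frac{a+b}a+b\ln\frac{a+b}b,$$

and let $\varphi(a,b)=0$ if $ab=0$. The *potential* of a state is $\Phi=\sum_r\varphi(U_r,V_r)\ge0$.

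**Lemma 3** (Properties of the potential).

1. *In any state, evaluating site $i$ lowers $\Phi$ by at least $c_ih_i$ in expectation.*
2. *Initially $\Phi\le Z$. At step $\tau(\theta)$, for every $\lambda\ge1$, we have $\mathbb E\Phi\le B(\theta)\ln\lambda+Z/\lambda$.*

*Proof.* A hypothesis with $w_r=0$ contributes zero both before and after the evaluation. Otherwise write $a=U_r$ and $b=V_r$. Let $p$ and $p'$ be the two probability densities, with respect to $Q_i$, whose difference appears in (2.1). Their total variation distance is $s=s_{r,i}$.

Let $\bar p=(ap+bp')/(a+b)$. It is at distance $bs/(a+b)$ from $p$ and at distance $as/(a+b)$ from $p'$. Direct expansion and Pinsker's inequality give

$$\varphi(a,b)-\mathbb E\,\varphi(ap,bp')=a\,\mathrm{KL}(p\|\bar p)+b\,\mathrm{KL}(p'\|\bar p)\ge\frac{2ab}{a+b}s^2\ge w_rs^2.$$

Summing over $r$ proves the first claim.

For the second, suppose $0<a\le b$. The inequalities $b\ln(1+a/b)\le a$ and $\ln(ez)\le z$ give

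$$\varphi(a,b)\le a\ln\frac{e(a+b)}a\le a\ln\lambda+\frac{a+b}\lambda.$$

By symmetry, $\Phi\le\ln\lambda\sum_rw_r+\lambda^{-1}\sum_r(U_r+V_r)$. The last sum is a martingale with initial value $Z$, and the search has at most $N$ steps. Taking expectations gives the bound at $\tau(\theta)$. Taking $\lambda=1$ gives the initial bound. ∎

## 2.4 Comparison with an Arbitrary Detector

Lemma 2 shows that the risk falls with the threshold, and Lemma 3 shows that a small risk leaves little potential to spend. We alternate between the two statements as the threshold decreases.

**Theorem 4** (BestFirst competes with every detector). *In the model of Section 1.1, suppose some detector has risk at most $\beta$ and load at most $\Gamma$, where $0<\beta\le Z$ and $\Gamma>0$. Let $0<\eta\le1$, and put $L=\ln(eZ/\beta)$ and $\theta=\eta^2\beta/(4\Gamma)$. Then BestFirst$(\theta)$ has*

$$\text{risk}\le(1+\eta)^2\beta\qquad\text{and}\qquad\text{work}\le35\,\Gamma L\,(L+\eta^{-2}).$$

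*Proof.* Put $\theta_j=4^j\theta$. Lemma 2 gives

$$B(\theta_j)\le(1+2^j\eta)^2\beta\le2(1+4^j\eta^2)\beta.\tag{2.4}$$

The first inequality with $j=0$ is the risk bound.

Every site evaluated before $\tau(\theta_j)$ has priority above $\theta_j$. By Lemma 3(1), the expected work between an earlier stopping time and $\tau(\theta_j)$ is at most the expected potential at the earlier time, divided by $\theta_j$.

Let $k$ be the least nonnegative integer with $4^k\eta^2\beta\ge Z$. The work before $\tau(\theta_k)$ is at most $Z/\theta_k\le4\Gamma$. For $0\le j<k$, apply Lemma 3(2) with $\lambda=Z/\beta$. By (2.4), the expected potential at $\tau(\theta_{j+1})$ is at most

$$(L-1)B(\theta_{j+1})+\beta\le2L(1+4^{j+1}\eta^2)\beta.$$

The work between $\tau(\theta_{j+1})$ and $\tau(\theta_j)$ is therefore at most $8\Gamma L(4^{-j}\eta^{-2}+4)$. Finally,

$$k\le1+\frac{L-1+\ln\eta^{-2}}{\ln4}\le1+\frac{L+\eta^{-2}-2}{\ln 4}\le\frac34(L+\eta^{-2}).$$

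Since $L\ge1$, the total work is at most

$$4\Gamma+8\Gamma L\Big(\frac43\eta^{-2}+3L+3\eta^{-2}\Big)\le35\,\Gamma L(L+\eta^{-2}).\qquad∎$$

**Corollary 5** (Probabilistic grammars). *Consider any collection of probabilistic grammars as in Section 1.2, and let $0<\epsilon,\alpha\le\frac12$. Suppose some detector has miss rate at most $\epsilon$ and false alarm rate at most $\alpha$, both averaged over $R$. Suppose it has work $D>0$ and evaluates at most $\kappa$ sites in each window. Then BestFirst, with suitable weights and threshold, has average rates at most $3\epsilon$ and $3\alpha$, and work*

$$O\Big(\kappa D\,\log^2\frac1{\min(\epsilon,\alpha)}\Big).$$

*The implied constant is absolute.*

*Proof.* In (1.2), take $\mu_r=1/(\epsilon|R|)$ and $\nu_r=1/(\alpha|R|)$. Then $Z=1/\epsilon+1/\alpha$. Apply Theorem 4 with $\beta=2$, $\Gamma=\kappa D$ and $\eta=1/5$. The resulting average rates satisfy $\epsilon'/\epsilon+\alpha'/\alpha\le2.88$. ∎

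This gives a precise form to the suggestion in [11]. Suppose we enrich a grammar with any number of new parts and subparts, keeping the joint law of the old responses fixed under each hypothesis. An old detector is still a competitor with the same rates and load. The bound on BestFirst does not change, although the search is never told which parts are new.

## 2.5 Efficient Computation

Suppose the probabilistic grammars are given by an acyclic AND/OR graph whose leaves are sites. An OR node selects one child with specified probabilities, and an AND node expands all its children independently. Assume that no derivation uses the same site twice. Different derivations may share parts freely.

Replacing OR nodes by weighted sums and AND nodes by products computes (1.1) as a multilinear polynomial in the values $\rho_i$. Since $\mathbb E\rho_i=1$, we obtain $U_r/\mu_r$ by setting $\rho_i=1$ at every unevaluated site. By multilinearity, (2.1) becomes

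$$s_{r,i}=\pi_{r,i}\,d_i,\qquad\text{where }\ \pi_{r,i}=\frac1{f_r}\frac{\partial f_r}{\partial\rho_i}\ \text{ and }\ d_i=\tfrac12\mathbb E|\rho_i-1|.$$

Here $f_r$ and its derivative are taken at the substituted values, and $\pi_{r,i}$ is the posterior probability that the derivation uses site $i$. One inside–outside pass computes all these derivatives for a hypothesis. The search therefore uses polynomially many arithmetic operations. It runs in polynomial time when responses take finitely many values and the parameters are rational.

This overhead grows with the grammar and is not included in the work. For thresholded matching, Theorem 4 still bounds the evaluations, but we make no claim about the time needed to compute the priorities.

The threshold can be tuned without knowing a competitor. Work decreases as $\theta$ increases, so any threshold above the one in Theorem 4 that meets the risk target also meets the work bound.

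## 2.6 Related Work

The cascade of [11] was developed further by Felzenszwalb, Girshick and McAllester [6], and Felzenszwalb and McAllester [8] extended A* search to derivations. These works do not compare their cost with that of the best detector allowed to make errors. Zhu, Atanasov, Pappas and Daniilidis [15] compute an optimal part schedule for one location of a star model. They assume that part scores are independent given the label, and their table is exponential in the number of parts.

Blanchard and Geman [3] prove optimality of coarse-to-fine strategies in hierarchies of tests with no false negatives, under conditions on cost and power. Choosing tests by information gain goes back in vision to Geman and Jedynak [10], and our priority is a lower bound on a weighted information gain. Gan, Jia and Li [9] analyze greedy identification of a hypothesis by repeatable tests, with ratios logarithmic in the number of hypotheses. A filter response can be observed only once, and rejecting background does not require identifying a derivation.

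The closest result is due to Blanc, Lange and Tan [1]. For one monotone Boolean function under a product distribution, they show that greedy induction comes within additive error $\epsilon$ of the best balanced decision tree of depth $T$. The logarithm of the size of their tree is $\tilde O(T^2/\epsilon^2)$. We take from them the idea of combining the OSSS inequality with a concave potential. Their later work on priced queries [2] gives a ratio governed by total influence.

Theorem 4 goes beyond these results in two ways that matter for detection.

- **Shared evaluations.** With unit costs, a quadratic bound applied to each hypothesis separately pays for $\sum_r|J\cap S_r|^2$. This is (1.3) with a sum over hypotheses in place of the maximum, so it grows with the number of classes that share a site.
- **Rare events.** We allow unbounded likelihood ratios and obtain a relative guarantee on the risk, with polylogarithmic dependence on the error rates. An additive guarantee under $Q$ is satisfied by reporting nothing whenever detections are rare enough.

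The quadratic lower bound in [1] applies to greedy induction. The next chapter considers all polynomial-time methods.

# Chapter 3. The Quadratic Loss Is Necessary

One might hope that a better planning algorithm would remove the square from Theorem 4. In this chapter we show that, under a complexity assumption, it cannot. We hide a small, informative set of sites among a large number of weakly informative ones. Notation introduced here is local to the chapter.

## 3.1 Rigid Mixtures

A *rigid mixture* is a probabilistic grammar with one hypothesis, unit costs and binary responses. It is given by an explicit list of sets of sites, and its derivation chooses one of them uniformly. A response equals 1 with probability $3/4$ at a chosen site, and with probability $1/2$ elsewhere. This is a two-level grammar with shared parts and no deformation. We write $P$ for the law of the responses when the object is present. The *error* of a detector is its miss rate plus its false alarm rate.

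Our assumption is the randomized version of Manurangsi's Almost-Exponential Time Hypothesis, in its clause form [12, Hypothesis 3 and Lemma 4]. We avoid the stronger hypotheses ETH and Gap-ETH, which the current version of [12] reports to have been refuted.

**Randomized Almost-ETH.** *There is no $\gamma>0$ for which 3SAT with $m$ clauses has a bounded-error randomized algorithm running in time $2^{O(m^{1-\gamma})}$.*

We use two published results.

**(A)** (Dinur [5].) There are constants $\epsilon_0,d>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas $\psi$ with $n\le m\,\mathrm{polylog}\,m$ variables, each in at most $d$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, then every assignment violates at least an $\epsilon_0$ fraction of the clauses of $\psi$. In that case we call $\psi$ *far*.

**(B)** (Manurangsi [12, equation (1) and Lemma 9].) Let $G_{\psi,\ell}$ have as vertices all assignments to sets of $\ell$ variables. Two vertices are adjacent if they are consistent and their union falsifies no clause. If $\psi$ is satisfiable, this graph has a clique of size $\binom n\ell$. There are constants $C_0$ and $0<\lambda\le1$, depending only on $\epsilon_0$ and $d$, with the following property. If $\psi$ is far and $C_0n^{3/4}\le\ell\le n/2$, then for every $r$ the number of labelled copies of $K_{r,r}$ is at most

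$$2^{4n}\Big(2^{-\lambda\ell^2/n}\binom n\ell\Big)^{2r}.\tag{3.1}$$

Fix $0<\gamma<1/100$ and put $\Delta=\lceil n^{5\gamma}\rceil$. Asymptotic notation refers to $n\to\infty$. We repeatedly use the Chernoff bound: a binomial variable of mean $\mu$ falls below $(1-z)\mu$ with probability at most $e^{-z^2\mu/2}$.

## 3.2 Hiding a Clique in a Locally Sparse Graph

Call a graph *locally sparse* if every nonempty subgraph on at most $n$ vertices has a vertex of degree less than $\Delta$. We obtain such graphs by sampling twice. The first sampling step, which removes bicliques, follows Chalermsook et al. [4].

**Lemma 6.** *In randomized time $2^{O(n^{1-\gamma}\log n)}$ we can construct from $\psi$ a graph $G$ with at most $4^n$ vertices such that, with probability $1-o(1)$:*

1. *if $\psi$ is satisfiable, then $G$ has a clique on $n$ vertices;*
2. *if $\psi$ is far, then $G$ is locally sparse.*

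*Proof.* Put

$$\ell=\lceil n^{1-\gamma}\rceil,\qquad a=\frac{\lambda\ell^2}{2n}=\Theta(n^{1-2\gamma}),\qquad r=\lceil3n/a\rceil=\Theta(n^{2\gamma}).$$

The graph $G_{\psi,\ell}$ has $2^\ell\binom n\ell\le\min(4^n,(2n)^\ell)$ vertices. Keep each vertex independently with probability $2^a/\binom n\ell$ to form $G_1$. Then keep each vertex of $G_1$ independently with probability $2^{-a/2}$ to form $G$.

If $\psi$ is satisfiable, the number of surviving clique vertices is binomial with mean $2^{a/2}$. It exceeds $n$ with probability $1-o(1)$.

Suppose $\psi$ is far. By (3.1), the expected number of copies of $K_{r,r}$ on $2r$ distinct vertices of $G_1$ is at most $2^{4n-2ar}\le2^{-2n}$. We may therefore condition on a graph $G_1$ in which any $r$ vertices have fewer than $r$ common neighbors.

Call a set $X$ of $j$ vertices *dense* if $1\le j\le n$ and $G_1[X]$ has minimum degree at least $\Delta$. We count dense sets by finding a short description of each. Put $b=a/(16n)$, so that $b\Delta=\Theta(n^{3\gamma})\ge2r$ for large $n$. Select each vertex of $X$ with probability $b$, and then add every vertex of $X$ with fewer than $r$ selected neighbors. A vertex is added with probability at most $e^{-b\Delta/8}\le b$. Hence there is a nonempty $Y\subseteq X$ with $|Y|\le2bj$ such that every vertex of $X\setminus Y$ has at least $r$ neighbors in $Y$.

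There are at most $(4^n)^{2bj}=2^{aj/4}$ choices for $Y$. Given $Y$, at most $rn^r$ vertices of $G_1$ have $r$ or more neighbors in it. So there are at most $(1+rn^r)^j\le2^{aj/8}$ choices for $X\setminus Y$, because $r\log n=o(a)$.

Each dense set of size $j$ survives into $G$ with probability $2^{-aj/2}$. The probability that any dense set survives is at most $\sum_{j\ge1}2^{-aj/8}=o(1)$. ∎

## 3.3 From Graphs to Mixtures

Let $G=(V,E)$ be the graph just constructed. If it has no edges we declare $\psi$ unsatisfiable, so assume that $E$ is nonempty. Put

$$q=\lfloor n^{1/3}\rfloor,\qquad t=\lfloor q^2/\ln n\rfloor,\qquad K=\lceil n^{6\gamma}\rceil,\qquad T=K^2q.$$

The sites are the pairs in $E\times\mathbb Z_q$. We think of each edge as a part with $q$ possible locations.

Let $\Sigma$ be a set of $n^4q^\Delta$ *seeds*, and choose a table $H:\Sigma\times E\to\mathbb Z_q$ uniformly at random. The table serves as a small, almost $\Delta$-wise independent sample space in the sense of [13]. An assignment of seeds $\sigma\in\Sigma^V$ places the part $e=\{u,v\}$ at location

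$$y_e(\sigma)=H(\sigma_u,e)+H(\sigma_v,e).$$

Draw $M=n^4q^t$ independent uniform assignments. For each of them, put the set $\{(e,y_e(\sigma)):e\in E\}$ on the list of the mixture. Since $M=2^{O(n^{2/3})}$, the whole construction takes time $2^{O(n^{1-\gamma}\log n)}$.

In a clique, many parts are controlled by few seeds, so their locations are strongly constrained. In a sparse graph there are enough seeds to make the locations look independent. The next two lemmas make this precise.

**Lemma 7** (A clique gives a cheap detector). *If $G$ has a clique on $K$ vertices, then some detector evaluates a fixed set of at most $T$ sites and has error $o(1)$.*

*Proof.* Evaluate all locations of the $k=\binom K2$ clique edges. Report the object if, for some assignment of seeds to the clique, at least $5k/8$ of the $k$ designated sites have response 1.

By Hoeffding's inequality, the true assignment fails this test with probability at most $e^{-k/32}$. On background, each assignment passes with probability at most $e^{-k/32}$. The false alarm rate is thus at most

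$$|\Sigma|^Ke^{-k/32}=\exp\big(O(K\Delta\log n)-\Omega(K^2)\big)=o(1).\qquad∎$$

**Lemma 8** (Local sparsity defeats every detector). *If $G$ is locally sparse, then with probability $1-o(1)$ over the construction, every detector with work $D$ has error at least $1-D/t-o(1)$. The $o(1)$ term does not depend on the detector.*

*Proof.* A *pattern* of size $j$ specifies locations for $j$ distinct edges. There are at most $(16^nq)^j$ nonempty patterns of size at most $j$.

We first consider the table. For a pattern of size $j\le\Delta$, the fraction of seeds whose row of $H$ matches it is at least $(1-1/n)q^{-j}$, except with probability $e^{-n^2/2}$. Since $n\Delta=o(n^2)$, this holds for all such patterns with probability $1-o(1)$. Fix a table with this property.

We claim that for uniform $\sigma$, the locations $y(\sigma)$ match any pattern of size $j\le t$ with probability at least $(1-1/n)^jq^{-j}$. We use induction on $j$, the case $j=0$ being trivial. The edges of a nonempty pattern span at most $2t\le n$ vertices. Some vertex $u$ therefore meets exactly $j'$ of them, with $1\le j'<\Delta$. The locations of the other $j-j'$ edges do not involve $\sigma_u$. Given all other seeds, the $j'$ edges at $u$ match with probability at least $(1-1/n)q^{-j'}$. The claim follows.

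These probabilities are at least $q^{-t}/2$ for large $n$. So the frequency of a given pattern among the $M$ sampled assignments is at least $1-1/n$ times its probability, except with probability $e^{-n^2/4}$. Since $nt=o(n^2)$, with probability $1-o(1)$ every pattern of size $j\le t$ has frequency at least

$$(1-1/n)^{t+1}q^{-j}=(1-o(1))\,q^{-j}.\tag{3.2}$$

Fix a mixture satisfying (3.2). Let $P^\circ$ be the law of the responses when all part locations are independent and uniform. Given a detector, let $A$ be the event that it stops within $t$ evaluations and does not report the object. A transcript of at most $t$ evaluations involves at most $t$ edges, and its probability given the locations depends only on those edges. Thus (3.2) implies

$$P(A)\ge(1-o(1))\,P^\circ(A).\tag{3.3}$$

It remains to compare $P^\circ$ with $Q$. The likelihood ratio of a transcript is

$$\Lambda=\prod_{e\in E}\Big(1+\frac{z_e}{2q}\Big),$$

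where $z_e$ is the number of ones minus the number of zeros seen for part $e$. Each factor is at least $1/2$. Under $Q$, the next evaluation therefore multiplies $\Lambda$ by $1+\zeta$ or $1-\zeta$ with equal probability, for some $\zeta\le1/q$ determined by the past. Stopping after at most $t$ evaluations gives $\mathbb E\Lambda=1$ and

$$\mathbb E\Lambda^2\le(1+q^{-2})^t=1+o(1).$$

Hence $|P^\circ(A)-Q(A)|\le\mathbb E|\Lambda-1|=o(1)$. By (3.3), the miss rate is at least $Q(A)-o(1)$. By Markov's inequality, the false alarm rate is at least $1-Q(A)-D/t$. Adding the two bounds proves the lemma. ∎

## 3.4 Hardness of Improving the Exponent

**Theorem 9** (Quadratic gap). *Assume randomized Almost-ETH, and fix $0<\xi,\delta<1/4$. No bounded-error randomized polynomial-time algorithm, given a rigid mixture and an integer $T$, distinguishes the following cases.*

1. *Some detector evaluates a fixed set of at most $T$ sites and has error at most $\delta$.*
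2. *Every detector with work at most $T^{2-\xi}$ has error at least $1-\delta$.*

*Proof.* Take $\gamma=\xi/100$. Apply (A), Lemma 6 and the construction of Section 3.3 to a formula with $m$ clauses. Instances with bounded $n$ can be solved directly, so assume $n$ is large.

If the formula is satisfiable, Lemma 7 gives case 1 with probability $1-o(1)$. Suppose it is unsatisfiable. Since $T=O(n^{1/3+12\gamma})$, we have

$$T^{2-\xi}=O(n^{2/3+24\gamma-\xi/3})=o(t).$$

Lemma 8 then gives case 2 with probability $1-o(1)$. A polynomial-time distinguisher would decide satisfiability in randomized time $2^{O(n^{1-\gamma}\log n)}\le2^{O(m^{1-\gamma/2})}$. ∎

**Corollary 10** (The exponent 2 is optimal). *Fix $0<\delta<1/4$. On rigid mixtures satisfying case 1, BestFirst runs in polynomial time and achieves error at most $1/2$ with work $O(T^2)$. Assuming randomized Almost-ETH, for no $\xi>0$ does a randomized polynomial-time detector, given the mixture and $T$, achieve error at most $1/2$ with work $O(T^{2-\xi})$ on all such mixtures.*

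*Proof.* For the upper bound, apply Theorem 4 with $\mu=\nu=1$, $\beta=1/4$, $\Gamma=T^2$ and $\eta=2/5$. Section 2.5 gives the running time.

For the lower bound, we may assume $\xi<1/4$. Use the instances of Theorem 9 with $\xi/2$ in place of $\xi$, for which $T\to\infty$. We can sample from both $P$ and $Q$, and a run makes at most $N$ evaluations. Polynomially many runs of the proposed detector therefore estimate its error within $1/10$ and its work within $1$, with high probability. In case 1, its error is at most $1/2$ and its work is $O(T^{2-\xi})$. In case 2, its error exceeds $3/4$ or its work exceeds $T^{2-\xi/2}$. The estimates distinguish the two cases. ∎

## 3.5 Discussion

The lower bound allows any polynomial-time preprocessing of the model. It therefore covers every efficient method of learning part orders, heuristics or thresholds from samples of the model. The cheap detector in case 1 is not even adaptive, so the difficulty lies entirely in finding it.

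The same obstruction appears in large images. Take $k$ disjoint copies of the mixture, with one hypothesis for each. In case 1 there is a detector with $D\le kT$ and $\kappa\le T$. In case 2, Lemma 8 applies to each copy, with the other copies acting as independent coins. Average error at most $1/2$ then requires total work $\Omega(kt)$. Under the same hypothesis, no polynomial-time method can replace the factor $\kappa$ in Corollary 5 by $\kappa^{1-\xi}$.

# Chapter 4. Conclusions

With independent background responses and monotone losses, one best-first rule is competitive for every collection of visual grammars. At fixed error rates, its number of filter evaluations is controlled by the load of the best detector, regardless of the size or structure of the model. For a single window the loss is quadratic, and under randomized Almost-ETH no polynomial-time method has a smaller exponent.

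Two limitations remain. Real filters that overlap have correlated responses, while our proof of Lemma 2 uses independence. Also, maintaining the priorities takes time that grows with the grammar, so our bound gives a faster detector only when filter evaluations dominate the cost. It would be valuable to identify grammars whose priorities can be maintained as cheaply as their filters can be evaluated.
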